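# OUTER APPROXIMATION WITH NEARLY THE FEWEST CUTS FOR LIPSCHITZ OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Mayne and Polak showed that cuts can be dropped from outer approximations to a Lipschitz function without loss of convergence, but did not bound the number which remain. Suppose that $f$ can be evaluated on a box containing the compact feasible set $X\subset\mathbb R^n$, and that a bound on its Lipschitz constant in the maximum norm is known. Let $N(\varepsilon)$ be the least number of cuts which bound the minimum to within $\varepsilon$. We give a convergent algorithm which retains fewer than $(n+1)2^n$ times the least number of cuts that could yield its current lower bound. For fixed $n$, this lower bound attains accuracy $\varepsilon$ after $O(N(\varepsilon/2)^{2(n+1)^2}\log(1/\varepsilon))$ function evaluations. The exponent can be brought arbitrarily close to one if a larger constant factor is allowed in the number of cuts. For $n\ge2$ and general $X$, the order $n2^n$ is optimal: below an absolute multiple of it, every method requires a power of $1/\varepsilon$ evaluations in the worst case, even when $N$ is bounded. Only evaluations and retained cuts are counted.

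## 1. INTRODUCTION

Suppose that $f$ is to be minimized over a compact set $X\subset\mathbb R^n$, and that $f$ has Lipschitz constant $K\le k$ in the maximum norm. Each evaluation of $f$, at $y$ say, yields a *cut* $f(y)-k\|x-y\|_\infty$ which lies below $f$. The algorithms of Piyavskii [1] and Shubert [2] minimize the maximum of all cuts generated so far, so their subproblems grow without limit. Mayne and Polak [3, Theorem 2] gave a rule for dropping cuts under which every accumulation point is still a global solution. Their theorem gives neither a rate of convergence nor a bound on the set $X_i$ of points whose cuts are retained.

Later work supplies rates when nothing is dropped. For $n=1$, Hansen, Jaumard and Lu [4] showed that Piyavskii's algorithm uses at most about four times the least possible number of evaluations. For general $n$ and regular $X$, Bouttier et al. [5] and Bachoc, Cesari and Gerchinovitz [6] showed that accuracy $\varepsilon$ can be certified with a number of evaluations of order

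$$k^n\int_X (f(x)-f^0+\varepsilon)^{-n}\,dx, \tag{1.1}$$

where $f^0$ is the minimum value. Zhao [7], sharpening a lower bound in [6], proved that on a cube this is optimal up to a factor depending on $n$ and $K/k$, provided that $K<k$. For $n\ge2$ that factor grows like $(1-K/k)^{1-n}$. When $k=K$, which [3] permits, (1.1) can be of order $\varepsilon^{1-n}$ although a single cut suffices [6].

A nearly smallest set of cuts can always be found by evaluating $f$ on a fine grid and solving a covering problem, at a cost of order $\varepsilon^{-n}$ evaluations. Our purpose is to determine how nearly minimal $X_i$ can be kept if the cost is to depend on $\varepsilon$ only through $\log(1/\varepsilon)$ and the number of cuts actually needed. We assume that $f$ can be evaluated on a box containing $X$, which is no restriction if $X$ is itself a box. For $n\ge2$, in the worst case over $X$ and $k\ge K$, the answer is a factor of order $n2^n$. The gain over [5, 6] lies in the number of cuts and in uniformity with respect to $K/k$. For fixed $K/k<1$, their bound on evaluations alone is smaller than ours.

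The approach has three parts. First, on a given box, any cut, however well hidden, can be replaced by $2^{n-1}$ cuts generated at points known in advance. The boxes we use come from range searching [8]; similar decompositions are used for box certificates in [9]. Second, iterative reweighting, in the manner of Clarkson [10] and of Brönnimann and Goodrich [11], produces many small sets of cuts such that each point of a fine grid is served by nearly all of them. Third, a counting argument of Matoušek [12] shows that all but $n+1$ of these sets can be dropped.

Section 2 treats the replacement of cuts. Section 3 gives an algorithm which competes with the best set of $m$ cuts. In Section 4 we choose $m$ automatically and prove the main theorem. Section 5 contains the lower bounds.

## 2. REPLACING UNKNOWN CUTS

A *box* is a product of compact intervals, and $\|\cdot\|$ is the maximum norm. Let $Z$ be a box with diameter $D>0$, let $X\subset Z$ be non-empty and compact, and let $f:Z\to\mathbb R$ have Lipschitz constant $K$. A positive number $k\ge K$ is given. For finite non-empty $Y\subset Z$ define

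$$g_k(x,y)\triangleq f(y)-k\|x-y\|,\qquad \psi_Y(x)\triangleq\max_{y\in Y}g_k(x,y),\qquad \psi_Y^0\triangleq\min_{x\in X}\psi_Y(x). \tag{2.1}$$

Then $\psi_Y\le f$, so $\psi^0_Y\le f^0\triangleq\min_X f$. No better lower bound can be inferred from $k$ and the values of $f$ on $Y$, since $\psi_Y$ has Lipschitz constant $k$ and takes these values. Our standards of comparison are

$$v_m\triangleq\sup\{\psi^0_Y \mid |Y|\le m\},\qquad N(\varepsilon)\triangleq\min\{|Y| \mid \psi_Y^0\ge f^0-\varepsilon\}. \tag{2.2}$$

To measure the difficulty of locating a good point, let $M(\varepsilon)$ be the least cardinality of a set $Y$ such that

$$\psi_Y(x)\ge f^0+\varepsilon/2\quad\text{for all }x\in X\text{ with }f(x)>f^0+\varepsilon. \tag{2.3}$$

For $\varepsilon>0$ both $N(\varepsilon)$ and $M(\varepsilon)$ are finite, because $\psi_Y\ge f-\varepsilon/2$ on $X$ whenever every point of $X$ is within $\varepsilon/(4k)$ of $Y$. The number $N(0)$ may be infinite.

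Let $R=\prod_j[a_j,b_j]\subset Z$ be a box, possibly degenerate, with longest side $\ell$ and shortest side $\ell'$. Put $\rho\triangleq(\ell+\ell')/4$. Let $Q(R)$ consist of the coordinatewise projections onto $Z$ of the points whose $j$th coordinate is $a_j+\rho$ or $b_j-\rho$ for every $j$. This set has at most $2^n$ elements and does not depend on $f$.

**Proposition 1**

For every $y\in Z$ there is a set $V\subset Q(R)$ with $|V|\le2^{n-1}$ such that

$$\min_{x\in R}\psi_V(x)\ge\min_{x\in R}g_k(x,y).$$

*Proof*

Let $\bar\rho\triangleq\max_{x\in R}\|x-y\|$, so that $2\bar\rho\ge\ell$. For each $j$ consider the intervals $[a_j,a_j+2\rho]$ and $[b_j-2\rho,b_j]$.

If $b_j-a_j>2\rho$, both lie in $[a_j,b_j]$, and together they cover it because $4\rho\ge\ell$. In this case keep both.

If $b_j-a_j\le2\rho$, each contains $[a_j,b_j]$. At least one lies in $[y_j-\bar\rho,y_j+\bar\rho]$, because

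$$(y_j+\bar\rho-a_j)+(b_j-y_j+\bar\rho)\ge\ell+\ell'=4\rho.$$

In this case keep one such interval.

The second case applies to the shortest side. The products of the kept intervals are therefore at most $2^{n-1}$ cubes of radius $\rho$. They cover $R$, and their centres $c$ satisfy $\|c-y\|\le\bar\rho-\rho$. Let $V$ consist of the projections $\hat c$ of these centres. Projection does not increase the distance to any point of $Z$. Hence, if $x\in R$ lies in the cube with centre $c$,

$$g_k(x,\hat c)\ge f(y)-k\|\hat c-y\|-k\|x-\hat c\|\ge f(y)-k\bar\rho=\min_{x'\in R}g_k(x',y).\qquad\square$$

From now on fix integers $h\ge1$ and $r\ge n+1$. The choice $h=1$, $r=n+1$ gives the fewest cuts, while larger values save evaluations. For each integer $m\ge1$ put

$$q\triangleq2^{n-1}(2h-1)^n m. \tag{2.4}$$

**Proposition 2**

For every set $P$ of $p\ge1$ points of $Z$ there is a set $Q_P\subset Z$, independent of $f$, with

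$$|Q_P|\le2^np\,(h\lceil p^{1/h}\rceil^2)^n$$

and the following property. If $|Y|\le m$ and $\psi_Y\ge t$ on $P$, then there is a set $V\subset Q_P$ with $|V|\le q$ and $\psi_V\ge t$ on $P$.

*Proof*

Let $b\triangleq\lceil p^{1/h}\rceil$. For $0\le l\le h$, divide $\{0,\dots,b^h-1\}$ into consecutive blocks of length $b^l$. A *run* of level $l<h$ is a union of consecutive blocks of length $b^l$ lying in one block of length $b^{l+1}$. Each integer belongs to at most $hb^2$ runs. Every interval of these integers is a union of at most $2h-1$ runs: remove at most two runs from its ends at each of the levels $0,\dots,h-2$, and at most one run of level $h-1$ remains.

Rank the points of $P$ from $0$ to $p-1$ in each coordinate, breaking ties arbitrarily. For each choice of one run per coordinate, form the set of points whose ranks lie in the chosen runs. At most $p(hb^2)^n$ of these sets are non-empty. Let $Q_P$ be the union of the sets $Q(R)$ over their bounding boxes $R$.

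For $y\in Y$, the set $B\triangleq\{x\in\mathbb R^n\mid g_k(x,y)\ge t\}$ is a cube or is empty, so $P\cap B$ is specified by an interval of ranks in each coordinate. It is therefore covered by at most $(2h-1)^n$ of our boxes $R$, each contained in $B$. Apply Proposition 1 to each of these boxes, and take the union over $y\in Y$. □

## 3. AN ALGORITHM WITH A FIXED NUMBER OF CUTS

Proposition 2 concerns a finite set $P$, and its cost grows with $|P|$. Two further results enable us to deal with all of $X$ using sets $P$ whose size is bounded independently of the accuracy.

The first result tells us what can be dropped. Its proof is the argument of [12], specialized to boxes. Let $H$ be the least positive integer satisfying

$$H^{r-n}>2r^r(3q)^n, \tag{3.1}$$

and note that $H>r$.

**Proposition 3**

Let each of $U_1,\dots,U_s$ be a union of at most $q$ boxes. Suppose that every point of a set $G\subset\mathbb R^n$ lies outside at most $s/(2H)$ of the $U_j$. Then $G$ is covered by at most $r$ of them.

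*Proof*

Suppose not. For every $r$-tuple of indices, fix a point of $G$ lying outside the corresponding sets. Draw $H$ indices independently and uniformly from $\{1,\dots,s\}$. For each $r$-element subset $S$ of $\{1,\dots,H\}$, let $x_S$ be the point fixed for the tuple drawn at the positions in $S$.

The point $x_S$ is independent of the other draws. With probability at least $1/2$, it therefore belongs to every set drawn at a position outside $S$. Hence for some outcome this holds for at least $\frac12\binom Hr\ge\frac12(H/r)^r$ subsets $S$. The corresponding points $x_S$ have distinct patterns of membership in the at most $qH$ boxes drawn.

On each axis, $qH$ intervals produce at most $2qH+1$ patterns. The boxes thus produce at most $(3qH)^n$ patterns, which contradicts (3.1). □

The second result is the net theorem [13, 14]. Let $G$ be a finite set with positive weights, and let $0<\delta\le1/2$. For any family of sets with Vapnik–Chervonenkis dimension $d\ge1$, there is a subset of $G$ with $O((d/\delta)\log(1/\delta))$ elements which meets every member carrying more than a fraction $\delta$ of the weight. Unions of at most $q$ boxes, and hence their complements, have dimension $O(nq\log 2q)$ [14]. Consequently there is a non-empty $P\subset G$ with

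$$|P|=O\big((nq/\delta)\log(2q)\log(1/\delta)\big) \tag{3.2}$$

such that every union of at most $q$ boxes containing $P$ omits at most a fraction $\delta$ of the weight. We call such a $P$ a *net*. It can be found by finite search, without evaluating $f$.

The following algorithm searches for a level $t$ and for the cuts simultaneously.

**Algorithm 1**

Data: $x_0\in X$; $k\ge K$; integers $m,L\ge1$.

Step 0: Set $\eta=kD2^{-L}$ and $T=\{f(x_0)-l\eta\mid l=0,\dots,2^L\}$. Divide each side of $Z$ into $2^L$ equal parts, and form $G$ by choosing a point of $X$ in each resulting cell which meets $X$. Set $\delta=1/(10H)$ and $s=\lceil\delta^{-1}\ln(|G||T|)\rceil$. Give each pair in $G\times T$ the weight $w(x,t)=1$.

Step 1: Let $W$ be the total weight. Let $t$ be the least level in $T$ such that the levels above $t$ carry weight at most $\delta W$.

Step 2: Compute a net $P\subset G$ for the weights $\sum_{t'\le t}w(x,t')$. Evaluate $f$ on $P\cup Q_P$.

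Step 3: If some $V\subset Q_P$ with $|V|\le q$ satisfies $\psi_V\ge t$ on $P$, record one such $V$ and double $w(x,t')$ for every pair with $\psi_V(x)<t'$. Otherwise delete from $T$ all levels $t'\ge t$, together with their weights.

Step 4: If fewer than $s$ sets have been recorded, counting repetitions, go to Step 1.

Step 5: Set $\tau=\max T$. Choose at most $r$ recorded sets whose union $Y$ satisfies $\psi_Y\ge\tau$ on $G$, and drop all other cuts. Return $Y$, and a point $\hat x$ minimizing $f$ among $x_0$ and the points of all the nets used. □

Define

$$\kappa\triangleq r\,2^{n-1}(2h-1)^n,\qquad \xi\triangleq\frac n{r-n},\qquad e_0\triangleq\xi+(1+\xi)\Big(1+\frac{2n}h\Big). \tag{3.3}$$

**Theorem 1**

Suppose that $f$ has Lipschitz constant $K\le k$ on $Z$, and let $e>e_0$. Then Algorithm 1 is well defined and stops after at most $Cm^eL$ evaluations, where $C$ depends only on $n,h,r,e$. Its output satisfies

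$$|Y|\le\kappa m,\qquad \psi^0_Y\ge v_m-2\eta. \tag{3.4}$$

Moreover, $f(\hat x)\le f^0+\varepsilon$ whenever $\varepsilon\ge4\eta$ and $M(\varepsilon)\le m$.

*Proof*

Call a pass through Step 3 a success if a set is recorded, and a failure otherwise. By Proposition 2, after a failure at level $t$ no set $Y'$ with $|Y'|\le m$ satisfies $\psi_{Y'}\ge t$ on $P$. Since $g_k(\cdot,x_0)\ge f(x_0)-kD$ on $Z$, the lowest level is never deleted. Thus $W\ge1$ throughout.

In a success, the doubled pairs with $t'>t$ have weight at most $\delta W$, by Step 1. The doubled pairs with $t'\le t$ satisfy $\psi_V(x)<t$. They too have weight at most $\delta W$, because $\{\psi_V\ge t\}$ is a union of at most $q$ cubes containing the net. So a success multiplies $W$ by at most $1+2\delta$.

By the minimality of $t$, the levels $t'\ge t$ carry weight greater than $\delta W$. So a failure multiplies $W$ by at most $1-\delta$.

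Initially $W\le\exp(\delta s)$. After at most $s$ successes and $j$ failures we therefore have

$$1\le W\le\exp(3\delta s-\delta j). \tag{3.5}$$

Hence $j\le3s$, and Step 5 is reached after at most $4s$ passes.

At that time $\log_2w(x,\tau)$ is the number of recorded sets $V$ with $\psi_V(x)<\tau$. By (3.5) this number is at most $3\delta s/\ln2<s/(2H)$. Proposition 3, applied to the sets $\{\psi_V\ge\tau\}$, shows that Step 5 can be carried out, and $|Y|\le rq=\kappa m$. Every point of $X$ is within $\eta/k$ of $G$, so

$$\tau-\eta\le\psi_Y^0\le f^0. \tag{3.6}$$

Now let $|Y'|\le m$. We claim that one of the points $x\in X$ from which $\hat x$ is chosen satisfies

$$\psi_{Y'}(x)<\tau+\eta. \tag{3.7}$$

If there was no failure, then $\tau=f(x_0)$ and we take $x=x_0$. Otherwise the last failure occurred at level $\tau+\eta$, and its net contains such a point.

It follows that $v_m\le\tau+\eta$, which with (3.6) proves (3.4). If $Y'$ satisfies (2.3) and $\varepsilon\ge4\eta$, then (3.6) and (3.7) give $\psi_{Y'}(x)<f^0+\varepsilon/2$. Hence $f(\hat x)\le f(x)\le f^0+\varepsilon$.

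Finally, $H=O(m^\xi)$, so $s=O(m^\xi L)$ and, by (3.2), $|P|=O(m^{1+\xi}\log^2 2m)$. By Proposition 2 each pass uses $O(|P|^{1+2n/h})$ evaluations. The total is $O(m^{e_0}L)$ multiplied by a fixed power of $\log2m$. □

In particular, $(n+1)2^{n-1}m$ cuts suffice to come within $2kD2^{-L}$ of $v_m$, at a cost of $O(m^{2(n+1)^2}L)$ evaluations.

## 4. CHOOSING m

The appropriate value of $m$ is not known in advance and usually increases with the accuracy. We therefore try several values, and accept a larger one only when its bound provably cannot be obtained with half as many cuts.

**Algorithm 2**

Data: $x_0\in X$; $k\ge K$; $e>e_0$.

Step 0: Set $X_0=\{x_0\}$ and $i=1$.

Step 1: For each $m\in\{1,2,4,\dots\}$ with $m^e\le2^i$, run Algorithm 1 with $L=L_m\triangleq\lfloor2^i/m^e\rfloor$. Denote its output by $Y_m,\hat x_m$, and set $\eta_m=kD2^{-L_m}$.

Step 2: Let $\bar m$ be the least $m$ which maximizes $\psi^0_{Y_m}-2\eta_m$. If $\psi^0_{Y_{\bar m}}>\psi^0_{X_{i-1}}$, set $X_i=Y_{\bar m}$. Otherwise set $X_i=X_{i-1}$. Drop all other cuts.

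Step 3: Let $x_i$ minimize $f$ among $x_{i-1}$ and the points $\hat x_m$. Increase $i$ by one and return to Step 1. □

The next theorem is the principal result of the paper.

**Theorem 2**

Suppose that $f$ has Lipschitz constant $K\le k$, in the maximum norm, on a box $Z$ containing the compact set $X$. Then Algorithm 2 has the following properties.

(i) Every accumulation point of $\{x_i\}$ minimizes $f$ over $X$, and $\psi^0_{X_i}\nearrow f^0$.

(ii) For every $i$, and every finite $Y\subset Z$ with $\psi_Y^0\ge\psi^0_{X_i}$,

$$|X_i|<2\kappa|Y|.$$

(iii) The first $i$ iterations use at most $C2^i$ evaluations, where $C$ depends only on $n,h,r,e$. For $0<\varepsilon\le kD$ and $\Lambda\triangleq\lceil\log_2(8kD/\varepsilon)\rceil$,

$$\psi^0_{X_i}\ge f^0-\varepsilon\quad\text{if }\ 2^i\ge(2N(\varepsilon/2))^e\Lambda, \tag{4.1}$$

$$f(x_i)\le f^0+\varepsilon\quad\text{if }\ 2^i\ge(2M(\varepsilon))^e\Lambda. \tag{4.2}$$

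One may take $2\kappa=(n+1)2^n$ and $e=2(n+1)^2$. Alternatively, for any $\gamma>0$, one may take $e=1+\gamma$, with $\kappa$ depending only on $n$ and $\gamma$.

*Proof*

We begin with (ii). It holds for $X_0$, so it is enough to verify it for each selected set $Y_{\bar m}$. If $\bar m=1$, it follows from $|Y_1|\le\kappa$. Otherwise put $m=\bar m/2$. Since $e>1$, we have $L_m\ge2L_{\bar m}\ge L_{\bar m}+1$, so $\eta_{\bar m}\ge2\eta_m$. By Step 2 and (3.4),

$$\psi^0_{Y_{\bar m}}>\psi^0_{Y_m}-2\eta_m+2\eta_{\bar m}\ge v_m-4\eta_m+2\eta_{\bar m}\ge v_m.$$

Thus any $Y$ with $\psi^0_Y\ge\psi^0_{Y_{\bar m}}$ has more than $\bar m/2$ elements, whereas $|Y_{\bar m}|\le\kappa\bar m$.

For (iii), choose $e'\in(e_0,e)$. By Theorem 1, the run with parameter $m$ in iteration $i$ uses $O(2^im^{e'-e})$ evaluations. Summing over the powers of two, and then over the iterations, gives $O(2^i)$.

Next suppose that $2^i\ge(2\mu)^e\Lambda$ for some integer $\mu\ge1$, and let $m$ be the power of two in $[\mu,2\mu)$. This $m$ is used in Step 1, and $\eta_m\le\varepsilon/8$. By Step 2 and (3.4),

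$$\psi^0_{X_i}\ge\psi^0_{Y_m}-2\eta_m\ge v_\mu-\varepsilon/2.$$

Taking $\mu=N(\varepsilon/2)$ gives (4.1). Taking $\mu=M(\varepsilon)$ and using the last assertion of Theorem 1 gives (4.2).

Since $N(\varepsilon/2)$ and $M(\varepsilon)$ are finite, both $\psi^0_{X_i}$ and $f(x_i)$ tend to $f^0$. Step 2 and the continuity of $f$ now yield (i).

For $h=1$ and $r=n+1$, (3.3) gives $\kappa=(n+1)2^{n-1}$ and $e_0=2n^2+4n+1$. As $h,r\to\infty$, $e_0\to1$. This proves the last two assertions. □

If $N(0)$ is finite, then $|X_i|<2\kappa N(0)$ for all $i$, and the error in the lower bound decreases geometrically with the number of evaluations. For example, let $k=1$ and $f(x)=-\min_{y\in S}\|x-y\|$, where $S\subset Z$ is an unknown finite set. This is the problem of centring a largest cube whose interior avoids $S$. Here $f=\psi_S$, so $N$ and $M$ are at most $|S|$. For fixed $S$ the algorithm certifies accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations and a bounded set $X_i$. In contrast, for $n\ge2$, (1.1) is of order $\varepsilon^{1-n}$ already when $X=[-1,1]^n$ and $S=\{0\}$.

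Unlike the iterate in [3], $x_i$ minimizes $\psi_{X_i}$ only to within the computable gap $f(x_i)-\psi^0_{X_i}$. Exact minimizers may be used at the price of $i$ further cuts. Indeed, if $z_i$ minimizes over $X$ the maximum of the cuts at $X_i\cup\{z_0,\dots,z_{i-1}\}$, then $f(z_j)-k\|z_i-z_j\|\le f^0$ for $j<i$. As in [3], every accumulation point of $\{z_i\}$ is then a global solution.

## 5. LIMITS TO THE REDUCTION OF $X_i$

In this section $n\ge2$, $k=1$ and $0<\varepsilon\le1/9$. Given $X$, $Z$, $m$ and $\varepsilon$, a *$(c,J)$-method* is a procedure, possibly randomized, which makes at most $J$ evaluations in $Z$ and returns a set $Y$ of at most $c$ of the evaluated points. We require that $\psi^0_Y\ge f^0-\varepsilon$ with probability at least $1/2$, for every $f$ which has Lipschitz constant $1$ and satisfies $N(0)\le m$. For fixed $n$, $m$ and $Z$, Theorem 1 provides such a method with

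$$c=(n+1)2^{n-1}m,\qquad J=O(\log(1/\varepsilon)),$$

uniformly in $X$.

In all our examples $f^0=0$. We say that a cut *covers* $x$ if its value at $x$ is at least $-\varepsilon$.

**Proposition 4**

Let $F$ be a function on $Z$ such that no $c$ cuts of $F$ cover $X$. Let $f_\omega$ be a random function with Lipschitz constant $1$, minimum $0$ on $X$, and $N(0)\le m$. If $\Pr\{f_\omega(y)\ne F(y)\}\le p$ for every $y\in Z$, then every $(c,J)$-method has $J\ge1/(2p)$.

*Proof*

Fix the random choices of the method and run it on $F$. With probability at least $1-Jp$, $f_\omega$ agrees with $F$ at all points evaluated. The run on $f_\omega$ is then the same, and it fails. Averaging over the random choices gives $Jp\ge1/2$. □

We first treat the case in which $X$ is a box.

**Theorem 3**

(i) For every $m\ge1$ there is a box $X=Z$ on which every $(c,J)$-method with $c<2^{n-1}m$ has $J\ge1/(16\varepsilon)$.

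(ii) For $m\ge4$ there is a box $X=Z$ on which every $(c,J)$-method, whatever the value of $c$, has $J\ge\frac13\log_2(1/\varepsilon)-1$.

*Proof*

(i) Let $X=[0,2m]\times[-1,1]^{n-2}\times[0,1]$ and write $y=(y',y_n)$. For $l=1,\dots,m$ put $c_l\triangleq(2l-1,0,\dots,0)\in\mathbb R^{n-1}$. With $z$ uniform on $[0,1]$, define

$$F(y)\triangleq\min\{1-4\varepsilon,\ \max_l(1-\|y'-c_l\|)\},$$

$$f_z(y)\triangleq\max\{F(y),\ \max_l(1-\|y-(c_l,z)\|)\}.$$

We have $f_z(0)=0$, and the maximum of the $m$ cuts at the points $(c_l,z)$ is non-negative on $X$. Also, $f_z(y)\ne F(y)$ requires $|y_n-z|<4\varepsilon$, which has probability at most $8\varepsilon$.

Consider the $2^{n-1}m$ points $(c_l+(1-2\varepsilon)\sigma,0)$, where $\sigma\in\{-1,1\}^{n-1}$. Suppose that the cut of $F$ at $y$ covers $x$, and let $l$ attain the maximum in the definition of $F(y)$. Then $\|x'-c_l\|\le1+\varepsilon$ and $\|x-y\|\le1-3\varepsilon$. The first inequality excludes the points associated with other values of $l$. The second allows at most one of those associated with $l$, since they are $2-4\varepsilon$ apart. So $2^{n-1}m$ cuts of $F$ are needed, and Proposition 4 applies.

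(ii) Let $X=[-1,1]\times[0,1]^{n-1}$. Let $a$ be uniform on a grid in $[-1/2,1/2]$ with spacing $4\varepsilon$ and at least $1/(4\varepsilon)$ points. Define

$$f_a(y)\triangleq\max\{0,\ y_n-2\varepsilon,\ \min(y_n,|y_1-a|)\}.$$

Its minimum is $0$. It equals $1/2$ at the points with first coordinate $\pm1$ or $a\pm1/2$ and all other coordinates $1/2$. The cuts at these points show that $N(0)\le4$.

For fixed $y$, $f_a(y)$ is the projection of $|y_1-a|$ onto a fixed interval of length at most $2\varepsilon$. It therefore takes at most four values as $a$ varies. A deterministic method thus has at most $4^J$ different runs.

A cut at $y$ covering $(a,0,\dots,0)$ satisfies $f_a(y)\ge\max(y_n,|y_1-a|)-\varepsilon$. In particular $f_a(y)>y_n-2\varepsilon$, and hence

$$f_a(y)\le|y_1-a|\le f_a(y)+\varepsilon.$$

Given $y$ and the observed value, at most two grid points $a$ satisfy this. So each run succeeds for at most $2J$ values of $a$. Averaging over any random choices gives $8^J\ge2J4^J\ge1/(8\varepsilon)$. □

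For general $X$, the additional factor of order $n$, which came from Proposition 3, is also necessary.

**Theorem 4**

Let $m\ge n$. There is a box $Z$, depending only on $n$ and $m$, and for each $\varepsilon$ a compact set $X\subset Z$, such that every $(c,J)$-method with $c\le2^{-14}\,n2^nm$ has

$$J\ge\frac1{20m\sqrt\varepsilon}.$$

*Proof*

For $n<12$ this follows from Theorem 3(i). Let $n\ge12$, and let $d$ be the largest power of two with $6d\le n$. Then $d\ge2$ and $d>n/12$. We first construct an example with $N(0)\le d$. Put $u\triangleq\sqrt\varepsilon$, so that $3\varepsilon\le u\le1/3$.

*(a) The functions.* Take a complete binary tree with $d$ leaves, which we call letters. The *path* of a letter consists of the nodes from that leaf to the root, inclusive. From the first $n-1$ coordinate axes, allot two to each node, leaves included, and two further *private* axes to each letter. This uses $6d-2$ distinct axes.

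For a letter $l$ and $\theta\in[0,u]$, define $c_l(\theta)\in[-u,0]^{n-1}$ as follows. Its coordinates are $-\theta$ and $\theta-u$ on the first and second private axes of $l$, $-u$ on the axes of the nodes on the path of $l$, and $0$ elsewhere. Let $Z=[-1,1]^{n-1}\times[0,1]$ and

$$X\triangleq\{(x',0)\in Z\mid\min_l\|x'-c_l(\theta)\|\le1\text{ for all }\theta\in[0,u]\}.$$

For $\omega=(\theta,z)$, uniform on $[0,u]\times[0,1]$, put

$$\phi_{l,\omega}(y)\triangleq1-\|y-(c_l(\theta),z)\|.$$

Say that $\omega$ and $\omega'$ are *apart* if $|\theta-\theta'|\ge3\varepsilon$ and $|z-z'|\ge2u$. Define

$$F\triangleq\max_l\ \max_{\omega,\omega'\text{ apart}}\min\{\phi_{l,\omega},\phi_{l,\omega'}\},\qquad f_\omega\triangleq\max\{F,\max_l\phi_{l,\omega}\}. \tag{5.1}$$

The maxima are attained, by compactness, and both functions have Lipschitz constant $1$. The cuts of $f_\omega$ at the points $(c_l(\theta),z)$ are the functions $\phi_{l,\omega}$, whose maximum is non-negative on $X$. Each $c_l(\theta)$ has a zero coordinate, so $(-1,\dots,-1,0)$ belongs to $X$ and $f_\omega$ vanishes there. Hence $f^0=0$ and $N(0)\le d$.

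For fixed $y$ and $l$, no two parameters $\omega$ satisfying $\phi_{l,\omega}(y)>F(y)$ are apart. Comparing all of them with any one, we see that they have probability at most $6\varepsilon/u+4u=10u$. Therefore

$$\Pr\{f_\omega(y)\ne F(y)\}\le10du. \tag{5.2}$$

*(b) Active letters.* Let $\sigma\in\{-1,1\}^{n-1}$. Call a node *open* if $\sigma$ is positive on at least one of its two axes. Call a letter *ready* if $\sigma$ is positive on both of its private axes.

If the root is not open, put $A_\sigma=\emptyset$. Otherwise *select*, for each letter which is not ready, the lowest open node on its path. Let $A_\sigma$ consist of the letters whose paths contain no selected node. All these letters are ready.

Let $\sigma$ be uniformly distributed. A letter $l$ belongs to $A_\sigma$ if the following three independent events occur:

- the root is open;
- $l$ is ready;
- for every $l'\ne l$, the part of the path of $l'$ not shared with $l$ contains an open node.

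The first two have probabilities $3/4$ and $1/4$. For each $j\ge1$, at most $2^{j-1}$ letters $l'$ have exactly $j$ unshared nodes. The third event thus fails with probability at most $\sum_{j\ge1}2^{j-1}4^{-j}=1/2$. So the mean of $|A_\sigma|$ is at least $3d/32$, and by convexity

$$\sum_\sigma\tfrac12|A_\sigma|^2\ge2^{n-2}(3d/32)^2. \tag{5.3}$$

*(c) Test points.* Suppose that $A_\sigma\ne\emptyset$. Assign to each $l\in A_\sigma$ an interval $[\alpha_l,\beta_l]\subset[0,u]$, in such a way that these intervals cover $[0,u]$. Define a *test point* $(x',0)$ of type $\sigma$ by giving $x'$ the coordinate $-1$ wherever $\sigma$ is negative. Where $\sigma$ is positive, its coordinates are

- $1$ on the axes of selected nodes;
- $1-\beta_l$ and $1-u+\alpha_l$ on the first and second private axes of each $l\in A_\sigma$;
- $1-u$ elsewhere.

If $l\in A_\sigma$ and $\theta\in[\alpha_l,\beta_l]$, inspection of each coordinate gives $\|x'-c_l(\theta)\|\le1$. So all test points lie in $X$.

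Consider the cut of $F$ at a point $y$, and fix $l,\omega,\omega'$ attaining the maximum in (5.1). Call $l$ the letter of the cut and $(\theta+\theta')/2$ its *mark*. Since $|z-z'|\ge2u$, we have $F(y)\le1-u$. The set covered by the cut therefore has diameter at most $2-2u+2\varepsilon<2-u$. Test points of different types are at least $2-u$ apart, so the cut covers test points of at most one type.

If the cut covers a test point $x$ of type $\sigma$, then $\phi_{l,\omega}(x)\ge-\varepsilon$ and $\phi_{l,\omega'}(x)\ge-\varepsilon$, by the Lipschitz property. If $l\notin A_\sigma$, an axis of a selected node on the path of $l$ gives $\phi_{l,\omega}(x)\le-u$, which is impossible. So $l\in A_\sigma$, and the private axes of $l$ give $\theta,\theta'\in[\alpha_l-\varepsilon,\beta_l+\varepsilon]$. As $|\theta-\theta'|\ge3\varepsilon$, the mark lies in the open interval $(\alpha_l,\beta_l)$.

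*(d) Counting cuts.* Suppose that finitely many cuts of $F$ cover $X$, and consider those which cover some test point of type $\sigma$. We count their marks by the elementary argument for sequences containing every permutation as a subsequence (for that problem see [15]).

Put $t_0=0$. For $j=1,\dots,|A_\sigma|$, suppose that $j-1$ letters of $A_\sigma$ have received the intervals $[t_0,t_1],\dots,[t_{j-2},t_{j-1}]$, none of which has a mark of its own letter in its interior. Every remaining letter must have a mark greater than $t_{j-1}$. Otherwise we could give that letter $[t_{j-1},u]$ and the other remaining letters $[u,u]$, obtaining a test point which is not covered.

Choose the remaining letter whose first mark after $t_{j-1}$ is largest. Call this mark $t_j$, and give that letter $[t_{j-1},t_j]$. Then $(t_{j-1},t_j]$ contains marks of at least $|A_\sigma|-j+1$ cuts. Summing over $j$, we find at least $\frac12|A_\sigma|^2$ cuts. By (5.3), at least $9\cdot2^nd^2/4096$ cuts of $F$ are needed to cover $X$.

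*(e) General $m$.* Take $\lfloor m/d\rfloor\ge m/(2d)$ translates of $X$ and of the functions $\phi_{l,\omega}$, at spacing $5$ along the first axis, all with the same $\omega$. Lengthen $Z$ accordingly, and let $l$ in (5.1) range over the letters of all translates.

A function $\phi_{l,\omega}$ belonging to one translate is less than $-2$ on the other translates of $X$. Thus $f^0=0$, $N(0)\le m$, and each cut of $F$ covers points of at most one translate. The number of cuts of $F$ required is at least

$$9\cdot2^ndm/8192>2^{-14}n2^nm.$$

The probability in (5.2) is now at most $10mu$, and Proposition 4 completes the proof. □

Finally, evaluation outside $X$ cannot be dispensed with in general. Let $X$ consist of the faces $x_n=0$ and $x_n=1$ of the unit cube. Let $f=0$ on the first face and $f(x)=\max\{1-2\varepsilon,1-\|x-z\|\}$ on the second, where $z$ is uniform on the second face. This function has Lipschitz constant $1$, and the single cut at $z$ gives the exact bound $0$.

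An evaluation in $X$ detects $z$ with probability at most $(4\varepsilon)^{n-1}$. Until this happens, cuts from the second face cover no point of the first. Each cut from the first face covers a part of it of area at most $(2\varepsilon)^{n-1}$. A method confined to $X$ therefore needs at least a constant multiple of $\varepsilon^{1-n}$ evaluations.

## 6. CONCLUSIONS

When $f$ can be evaluated on a box containing $X$, the retained set can be kept within a factor $(n+1)2^n$ of the smallest set giving the same lower bound, for every $k\ge K$. Convergence to global solutions is preserved. For fixed $n$, the cost of the lower bound is polynomial in the number of cuts needed and linear in $\log(1/\varepsilon)$. For $n\ge2$ the logarithm is necessary, and over general compact sets the factor is optimal up to an absolute constant. When $X$ is a box, our bounds for fixed $m$ leave a gap between $2^{n-1}$ and $(n+1)2^{n-1}$.

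These results concern evaluations and the cuts retained at the end of each iteration. Within an iteration the algorithm holds more cuts, and it solves finite covering problems which may be very expensive. We make no claim about its arithmetic cost or working storage.
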